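\documentclass[review]{elsarticle}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\def\qed{\hfill $\blacksquare$}
\newtheorem{Theorem}{Theorem}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\def\Z{{\mathbb Z}}
\def\F{{\mathbb F}}
\def\E{{\mathbb E}}
\def\eps{\varepsilon}

\begin{document}
\begin{frontmatter}
\title{Systematic $q$-ary Error-Correcting Codes with Feedback and Local Decoding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Katz and Trevisan showed that a code of length $n$ and positive rate that tolerates a constant fraction of arbitrary errors needs $\Omega(\log n/\log\log n)$ probes to recover one message symbol. We show that noiseless feedback reduces this number exponentially. For every $q$-ary wraparound channel, including the symmetric channel, and every error fraction below a small constant $\tau_0(q)$, there are systematic feedback codes that approach the Hamming bound and in which any message symbol can be recovered, with probability $2/3$, by $O(\log\log n)$ adaptive probes. For magnitude $r$ and a positive error fraction, a bounded number of probes is possible at a positive rate if and only if $q\geq 2r+2$. In that case it suffices for every error fraction and every rate below the capacity error function. For the symmetric channel, $\Omega(\log\log\log n)$ probes are necessary.
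\end{abstract}
\end{frontmatter}

\section{Introduction}\label{introduction}

When a code protects a memory, one wants to fetch a stored symbol without decoding the whole block. Memories are also a natural source of feedback, since the writer can read back what has been written. In this paper we ask what feedback is worth for random access, when a constant fraction $\tau$ of the symbols is changed by an adversary during transmission.

The theory of feedback codes has concentrated on the rate. The binary capacity error function is due to Berlekamp \cite{B68} and Zigangirov \cite{Z76}, and larger alphabets were treated in \cite{ADL}. Deppe and Lebedev \cite{DL} studied wraparound channels, in which an error adds one of $1,\dots,r$ modulo $q$. For $q\geq 2r+2$ they attained the Hamming bound by sending the message, then its error pattern, then the error pattern of that transmission, and so on. They observe that the message can be read off directly if no error occurs, and that they know no definition of a systematic code with feedback. We take up this point in a strong form. The message is sent uncoded, and each of its symbols must be readable from a few received symbols \emph{whatever errors occur}.

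Without feedback, codes with the second property are called locally decodable, and the number of probes is their locality. Over a fixed alphabet, a positive rate and a positive fraction of arbitrary errors force locality $\Omega(\log n/\log\log n)$ \cite{KT,DJKLR}. The best construction we know of has locality $\exp(O(\sqrt{\log n\log\log n}))$ \cite{KMRS}. The same lower bound holds even for relaxed decoders, which may give up when they notice an error \cite{GGS}; for these, locality $(\log n)^{2+o(1)}$ is attained \cite{KM,CY}. Other variants use secret keys or restrict the adversary \cite{OPS,CLZ}. We know of no earlier work on local decoding with feedback.

Our sender is deterministic and the adversary knows everything. Only the reader tosses coins, after the transmission. Our main result, Theorem~\ref{main}, is that for all $q$ and $r$ and for $\tau<\tau_0(q)$, every rate below the Hamming bound is achieved with locality $O(\log\log n)$. Thus feedback gives a locality exponentially below the limit for ordinary codes, at the optimal rate. We also find exactly when bounded locality is possible at a positive rate and a positive error fraction. The condition is $q\geq 2r+2$, the one that appears in \cite{DL}.

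The paper is arranged as follows. Section~2 contains the model and the known results that we use. In Section~3 we make the algorithm of \cite{DL} local and obtain bounded locality for $q\geq 2r+2$. In Section~4 we prove the main theorem. Section~5 contains the lower bounds. There we also show that improving our locality to $o(\log\log n)$ on the symmetric channel would yield very short locally decodable codes without feedback. Section~6 lists what remains open.

\section{$Q$-ary codes with feedback and local decoding}\label{codes}

Fix $q\geq 2$ and $1\leq r\leq q-1$. The wraparound channel of magnitude $r$ turns an input $x_t\in\Z_q$ into $y_t=x_t\oplus e_t$, where $e_t\in\{0,\dots,r\}$ and $\oplus$ is addition modulo $q$. An error occurs if $e_t\neq0$. For $r=q-1$ we get the symmetric channel. A feedback code for messages $m\in\Z_q^k$ is given by functions
\[
x_t=c_t(m,y_1,\dots,y_{t-1}),\qquad 1\leq t\leq n.
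\]
Its rate is $k/n$. A word $y$ is \emph{admissible} for $m$ if it can be received with at most $\tau n$ errors when $m$ is sent.

\begin{Definition}
A feedback code has {\bf locality} $Q$ at error fraction $\tau$ if there is a randomized algorithm, the reader, with the following property. For every $m$, every $y$ admissible for $m$ and every index $i$, the reader, given $i$, probes at most $Q$ symbols of $y$ and returns $m_i$ with probability at least $2/3$. A probe may depend on the results of earlier probes. The code is {\bf systematic} if $x_t=m_t$ for $t\leq k$.
\end{Definition}

A majority vote over $O(\log(1/\eta))$ runs lowers the error probability to $\eta$. The word $y$ determines the most probable answer of the reader, so such a code corrects $\tau n$ errors in the usual zero-error sense.

Let
\[
H(x)=\begin{cases}x\log_q r-x\log_qx-(1-x)\log_q(1-x)&\text{if }0\leq x\leq\frac r{r+1},\\
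\log_q(r+1)&\text{if }\frac r{r+1}<x\leq1.\end{cases}
\]
This function is concave and nondecreasing, $0\leq H\leq1$, and $H'(x)\to\infty$ as $x\to0$. There are at most $q^{bH(w/b)}$ error patterns of length $b$ and weight $w$. Different pairs of a message and an error pattern of weight at most $\tau n$ must give different outputs. This yields the Hamming bound $k/n\leq1-H(\tau)+o(1)$. For $q\geq2r+2$, the capacity error function equals $1-H(\tau)$ \cite{DL}.

We write $[k]=\{1,\dots,k\}$ and $\log=\log_2$. A \emph{binary code} is a feedback code for $q=2$. It can be used on any wraparound channel by sending only $0$ and $1$ and reading every nonzero output as $1$.

We use the existence of binary linear codes of constant rate and relative distance at least $1/4$. The only deep tool is the existence of probabilistically checkable proofs of proximity.

\begin{Proposition}[\cite{BGHSV,DR}]\label{pcpp}
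For all $\gamma,\eta>0$ there is an integer $c$ with the following property. Every Boolean circuit $\Phi$ of size $M\geq2$, counting its inputs, has a verifier that uses at most $c\log M$ random bits to select $c$ positions of an input $x$ and a proof $\pi\in\{0,1\}^{M^c}$, reads them, and accepts or rejects. If $\Phi(x)=1$, some $\pi$ is always accepted. If $x$ has relative distance more than $\gamma$ from every input that satisfies $\Phi$, every $\pi$ is accepted with probability at most $\eta$.
\end{Proposition}

\section{A systematic algorithm with bounded locality}\label{systematic}

We first need short descriptions of error patterns that allow random access. For random sources such descriptions are known \cite{MCW}. We need them for every pattern.

\begin{Lemma}\label{compress}
For every $\eps>0$ there is a constant $Q_0$ such that, for all large $u$ and all $\theta\in[0,1]$, the error patterns $e$ of length $u$ with $H(\mathrm{wt}(e)/u)\leq\theta$ have $q$-ary descriptions of length $\lfloor(\theta+\eps)u\rfloor$ from which any $e_t$ can be read deterministically with $Q_0$ probes.
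\end{Lemma}
{\bf Proof:} Fix an integer $g\geq4/\eps$ and a large multiple $b$ of $g$. Cut $e$, padded with zeros, into $N=\lceil u/b\rceil$ blocks of length $b$. A block of weight $w$ is specified by $w$ and by $\lceil gH(w/b)\rceil\leq g$ chunks of $b/g$ symbols. By concavity there are at most $s=\lfloor(g\theta+1)N\rfloor$ chunks in total.

We provide $U=s+N$ cells, each holding one chunk, and give each of the $gN$ possible chunks a list of $d$ independent random cells. For $1\leq j\leq s$, the probability that some $j$ lists lie within some $j$ cells is at most
\[
\binom{gN}j\binom Uj\Big(\frac jU\Big)^{dj}\leq\Big(\mathrm e^2g\Big(\frac{g+1}{g+2}\Big)^{d-2}\Big)^j\leq3^{-j}
\]
for a suitable $d=d(g)$. Fix lists for which this happens for no $j$. By Hall's theorem, the chunks of any pattern can be stored in distinct cells from their lists.

Each block gets a header containing its weight and, for each of its chunks, the place in the list that was used. This takes $O(\log b+g\log d)\leq b/g$ symbols. The total length is $(U+N)b/g\leq(\theta+3/g)Nb\leq(\theta+\eps)u$. A block is recovered from its header and its chunks with at most $2b$ probes.\qed

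\medskip
The next algorithm is a version of the one in \cite{DL}. The principle goes back to Weldon \cite{W63} and Ahlswede \cite{A71}, and a bounded number of stages with rounded error fractions is also used in \cite{JMZBJ}.

\medskip\noindent
{\bf Algorithm $L$.} Fix integers $1/\eps$ and $K\geq1/\eps$, and divide the block into $K$ \emph{units} of length $u=n/K$. We may assume that $K$ divides $n$: otherwise we discard fewer than $K$ positions and, if $\tau<1$, increase $\tau$ slightly. Put
\[
k=u\lfloor(1-H(\tau)-4\eps)K\rfloor,
\]
so that the rate is at least $1-H(\tau)-5\eps$. The sender keeps a queue, which initially contains $m$. As long as the queue has at least $u$ symbols, the following is done in the next unit $a$.
\begin{enumerate}
\item The first $u$ symbols are removed and sent, all shifted by one constant of $\Z_q$. The shift is $0$ for $a\leq k/u$ and may be chosen freely afterwards.
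\item Let $\tau_a$ be the error fraction in this unit. Round $H(\tau_a)$ up to a multiple $\theta_a$ of $\eps$, and append to the queue the description of the error pattern from Lemma~\ref{compress}.
\end{enumerate}
Let $A$ be the number of units used. The \emph{remainder} consists of $A$, the shifts, the numbers $\theta_a$ and the final content of the queue. For large $n$ it can be written with $2u$ symbols.

\begin{Lemma}\label{queue}
If at most $\tau n$ errors occur, then Algorithm $L$ stops with
\begin{equation}\label{left}
K-A\geq2\eps K+KH(\tau)-\sum_{a\leq A}H(\tau_a)\geq2\eps K.
\end{equation}
Any $m_i$ can be found deterministically with a bounded number of probes of $y$ and of the remainder.
\end{Lemma}
{\bf Proof:} Every symbol sent has been in the queue. So after any number $A\leq K$ of units we have $Au\leq k+\sum_{a\leq A}(H(\tau_a)+2\eps)u$. This gives the first inequality. The second follows from the concavity and monotonicity of $H$. In particular, the algorithm stops before the block ends.

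The reader first reads $A$, the shifts and the $\theta_a$. These determine where every description is located. A symbol of the queue that was sent in unit $a$ equals the received symbol minus the shift and the error. The error is found from $Q_0$ symbols of the queue, each of which was sent in a later unit or lies in the remainder. This recursion has depth at most $K$.\qed

\begin{Theorem}\label{bounded}
Let $q\geq2r+2$, $0<\tau\leq1$ and $R<1-H(\tau)$. For all large $n$ there is a systematic feedback code of rate at least $R$ whose locality at error fraction $\tau$ is bounded independently of $n$. Its reader is deterministic.
\end{Theorem}
{\bf Proof:} The inputs $0$ and $r+1$ have no common output, so they carry one bit without error. Run Algorithm $L$ with small $\eps$ and $K\geq\lceil\log q\rceil/\eps$. By (\ref{left}), the last $2u\lceil\log q\rceil$ positions are free. Send the remainder there with these two inputs.\qed

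\section{Algorithms for all magnitudes}\label{general}

If no two inputs can be separated, the remainder is exposed to errors too. We therefore construct a binary code of positive rate with locality $O(\log\log n)$. Lemma~\ref{detect} turns errors into erasures. Lemma~\ref{base} deals with the erasures: a bit that is attacked is stored again with more redundancy, and the reader finds the right level of redundancy by binary search. Lemma~\ref{linear} makes the length linear.

The first lemma gives a relaxed decoder in the sense of \cite{BGHSV}. We use a hash tree \cite{Merkle} whose hash functions are chosen after the errors have been seen. To check all its levels with a bounded number of probes, we build one tree for every subset of the steps. This device is adapted from the work of Arnon, Chiesa and Yogev on interactive oracle proofs \cite{ACY}.

\begin{Lemma}\label{detect}
For every $\eta>0$ there is a $\delta>0$ with the following property. For $N\geq2$, a word $w\in\{0,1\}^N$ can be sent with feedback in a fixed number $N2^{O(\sqrt{\log N})}$ of bits, and there is a reader with $O(1)$ probes that returns $0$, $1$ or $\bot$ on input $v\in[N]$. Whenever the error fraction is at most $\delta$,
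\begin{enumerate}
\item[(a)] for every $v$, the answer is $1-w_v$ with probability at most $\eta$;
\item[(b)] for uniformly random $v$, the answer is $\bot$ with probability at most $\eta$.
\end{enumerate}
The implied constants depend only on $\eta$.
\end{Lemma}
{\bf Proof:} Put $D=\lceil\sqrt{\log N}\rceil$, $B=2^D$ and $s=D^2+2D+1$. Regard the indices as elements $v=(v_1,\dots,v_D)$ of $[B]^D$, and extend $w$ by zeros.

The sender will choose linear maps $h_1,\dots,h_{2D}:(\F_2^s)^B\to\F_2^s$. They define tables $T_A:[B]^{D-|A|}\to\F_2^s$ for $A\subseteq[2D]$, $|A|\leq D$, as follows. Write $T_A[v]=T_A(v_{|A|+1},\dots,v_D)$. For $|A|<D$ let
\[
\rho_A[v]=T_A(\,\cdot\,,v_{|A|+2},\dots,v_D)\in(\F_2^s)^B
\]
be the row that contains this entry. Set $T_\emptyset=w$, with each bit padded by zeros, and
\[
T_{A\cup\{a\}}[v]=h_a(\rho_A[v])\qquad\text{for }A\subseteq[a-1],\ |A|<D.
\]
The $a$th \emph{record} of $v$ is the list of the rows $\rho_A[v]$ with $A\subseteq[a-1]$, $|A|<D$. It depends only on $w$ and $h_1,\dots,h_{a-1}$. The \emph{root} consists of all $h_a$ and all $T_A$ with $|A|=D$. Pad the records and the root to a common length $2^{O(D)}$, and encode them by a linear code $G$ of length $M=2^{O(D)}$ and relative distance at least $1/4$. A \emph{block} consists of $\kappa$ copies of a codeword, where $\kappa$ is fixed below. The transmission has three parts.

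\emph{Part I} has steps $a=1,\dots,2D$. In step $a$ the sender transmits, for each of the $N$ indices $v$, the block of its $a$th record. The sender decodes each received block to a nearest block; call the result the \emph{observed} record. At most $N2^{2D}<2^s$ observed rows differ from the corresponding true rows. A random linear map identifies two different rows with probability $2^{-s}$. So the sender can choose $h_a$ such that each of these rows has an image different from that of its true row.

\emph{Part II} consists of $2DN$ blocks of the root.

Consider any $2D$ records, with rows $\rho'_{a,A}$, and any root, with entries $h'_a$ and $T'_A$. We say that they \emph{support} the bit $b$ at $v$ if the values
\[
t_\emptyset=b,\qquad t_{A\cup\{a\}}=h'_a(\rho'_{a,A})\quad(A\subseteq[a-1],\ |A|<D)
\]
satisfy two conditions: entry $v_{|A|+1}$ of each $\rho'_{a,A}$ equals $t_A$, and $t_A=T'_A$ for $|A|=D$. The true data support $w_v$.

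\emph{Claim.} If such data support $b$ at $v$, the root is the true one, and at least $D$ of the records are the observed records of $v$, then $b=w_v$.

Indeed, let $a_1<\dots<a_D$ be steps with observed records, and put $A_j=\{a_1,\dots,a_j\}$. If $t_{A_j}\neq T_{A_j}[v]$ and $j<D$, then the observed row $\rho'_{a_{j+1},A_j}$ differs from $\rho_{A_j}[v]$. The choice of $h_{a_{j+1}}$ gives $t_{A_{j+1}}\neq T_{A_{j+1}}[v]$. Thus $b\neq w_v$ would imply $t_{A_D}\neq T_{A_D}$, a contradiction.

Let $\Phi_{v,b}$ be a circuit of size $2^{O(D)}$ which checks that a word of length $4DM$ consists of the codewords of $2D$ records and $2D$ copies of the codeword of a root, and that these support $b$ at $v$. Apply Proposition~\ref{pcpp} with $\gamma=1/64$. The \emph{certificate} of $v$ is $(b,x,\pi)$, where $b=w_v$, the word $x$ is formed from the true data, and $\pi$ is a proof for $\Phi_{v,b}(x)=1$.

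A certificate is tested as follows. Read $b$, run the verifier of $\Phi_{v,b}$, and make $\lceil64\ln(1/\eta)\rceil$ independent comparisons. A comparison picks a random position of $x$ and compares it with a random one of the received bits that should equal it. These bits lie in the relevant block of $v$ in Part I or, for the root, anywhere in Part II. Return $b$ if all checks pass, and $\bot$ otherwise.

We let the test probe the positions wanted by both verifiers, for $b=0$ and $b=1$. Then it probes a list of $Q'=O(1)$ positions of the certificate, which depends only on a uniformly random element of a set of size $Z=2^{O(D)}$. By adding unused randomness, we take $Z$ independent of $v$ and such that $\kappa=ZQ'/(2DM)$ is an integer.

\emph{Part III} contains, for each $v$, the $ZQ'$ certificate bits addressed by these $Z$ lists. The reader runs the test. When it first needs a position of the certificate, it probes a random one of the copies of that position. The three parts have the same length $NZQ'=N2^{O(D)}$, so each has error fraction at most $3\delta$. We take $3\delta\leq1/8$.

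To prove (a), imagine that a copy is selected in advance for every position. The reader then tests a fixed triple $(b,x,\pi)$. Suppose $b\neq w_v$. If $x$ is at relative distance more than $1/64$ from all inputs satisfying $\Phi_{v,b}$, the verifier accepts with probability at most $\eta$. Otherwise let $x^*$ be a satisfying input within this distance. If the root of $x^*$ is false, a comparison with $x^*$ fails with probability at least $\frac12(\frac14-3\delta)\geq\frac1{16}$. If it is true, then by the claim more than $D$ records of $x^*$ are not the observed ones. Their blocks have relative distance at least $1/8$ from the received blocks, so a comparison with $x^*$ fails with probability at least $\frac14\cdot\frac18$. In both cases a comparison with $x$ fails with probability at least $\frac1{32}-\frac1{64}=\frac1{64}$. This proves (a).

For (b), note that the answer is $w_v$ unless an erroneous bit is probed. For random $v$, each comparison probes a uniform position of Parts I and II. A certificate position with $c$ copies is needed with probability at most $c/Z$, so each copy is probed with probability at most $1/Z$. Hence the answer is $\bot$ with probability at most $3\delta(\lceil64\ln(1/\eta)\rceil+Q')$. This is at most $\eta$ for small $\delta$.\qed

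\medskip
For the rest of this section put $\eta=1/100$. Part (a) of the next lemma is the one-probe dictionary of Buhrman, Miltersen, Radhakrishnan and Venkatesh \cite{BMRV}. Part (b) is a standard sampling property. We need both for the same map.

\begin{Lemma}\label{dictionary}
For integers $1\leq V\leq\min(s,k)$ there are $d=O(\log(2k/V))$, $P=O(ds/V)$ and a map $\Gamma=(\Gamma_1,\Gamma_2):[k]\times[d]\to[V]\times[P]$ with the following properties, where $j$ is uniform in $[d]$.
\begin{enumerate}
\item[(a)] If $f:[k]\to\{0,1,*\}$ differs from $*$ at no more than $s$ indices, then some table $T:[V]\times[P]\to\{0,1,*\}$ satisfies $\Pr_j[T(\Gamma(i,j))\neq f(i)]\leq\eta$ for every $i$.
\item[(b)] If $g:[V]\to[0,1]$ has mean at most $\eta$, then fewer than $V$ indices $i$ satisfy $\E_j\,g(\Gamma_1(i,j))>2\eta$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} Take $d=\lceil C\log(2k/V)\rceil$ and $P=\lceil Cds/V\rceil$ with a large constant $C$, and choose $\Gamma$ at random. Write $\Gamma(I)$ for the image of $I\times[d]$. We want
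\begin{equation}\label{expand}
|\Gamma(I)|\geq(1-\eta/2)d|I|\qquad\text{whenever }|I|\leq2s.
\end{equation}
If a set of size $p$ violates this, more than $\eta dp/2$ of its $dp$ values repeat an earlier one. Since $dp/(VP)\leq\frac2C\cdot\frac p{2s}$, the probability that such a set exists is at most
\[
\Big(\frac{\mathrm ek}p\,2^d\Big(\frac{dp}{VP}\Big)^{\eta d/2}\Big)^p\leq\Big(\frac{\mathrm ek}{2s}\,2^{-d}\Big)^p\leq4^{-p}.
\]
We also want that, for every $I$ of size $V$ and every $g:[V]\to\{0,1\}$, the average of $g\circ\Gamma_1$ on $I\times[d]$ exceeds the mean of $g$ by at most $\eta$. By Hoeffding's inequality this fails with probability at most $(2\mathrm ek/V)^V\mathrm e^{-2\eta^2dV}\leq1/3$. So some $\Gamma$ has both properties. The second extends by linearity to $g$ with values in $[0,1]$, and gives (b).

For (a), start with $I=S=\{i:f(i)\neq*\}$. As long as some $i\notin I$ has more than $\eta d$ of its values in $\Gamma(I)$, add it to $I$. After $|S|>0$ additions we would have $|\Gamma(I)|<(2-\eta)d|S|$, contrary to (\ref{expand}). So the process ends with $|I|\leq2s$.

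By (\ref{expand}), every nonempty $I'\subseteq I$ hits at least $(1-\eta)d|I'|$ entries exactly once. Some $i\in I'$ therefore owns at least $(1-\eta)d$ of them. Starting from $I'=I$, write $f(i)$ into these entries, remove $i$ from $I'$, and repeat. No entry is written twice. Fill all other entries with $*$. Every $i\in I$ finds $f(i)$ at $(1-\eta)d$ or more of its values, and every $i\notin I$ has at most $\eta d$ values in $\Gamma(I)$.\qed

\medskip
We also need a noisy binary search, as in \cite{FRPU,KK}, but without monotonicity.

\begin{Lemma}\label{search}
Let $\lambda\geq2$, and let coin $\ell\geq0$ show heads with unknown probability $p_\ell$, where $p_0\geq1/4$ and $p_\ell=0$ for $\ell>\lambda$. With $O(\log\lambda)$ tosses one can find, with probability at least $0.99$, an $\ell$ with $p_\ell\geq1/4$ and $p_{\ell+1}\leq3/4$.
\end{Lemma}
{\bf Proof:} Call $[a',b']\subseteq[a,b]$ \emph{$\theta$-sound} if $a'=a$ or $p_{a'}\geq\theta$, and also $b'=b$ or $p_{b'}\leq1-\theta$. Put $\theta_s=\frac14+\frac1{8(s+1)}$ and $\eps_s=2^{-s}/200$. We define procedures $P_s$ that shorten an interval by the factor $2^{2^s}$ and return a $\theta_s$-sound subinterval with probability at least $1-\eps_s$.

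The procedure $P_0$ tosses the middle coin a constant number of times. It returns the right half if most tosses are heads, and the left half otherwise.

For $s\geq1$, an attempt of $P_s$ applies $P_{s-1}$ twice in succession. It then estimates the biases at both ends of the result to within $(\theta_{s-1}-\theta_s)/2$, with failure probability at most $\eps_s/2$. This takes $O(s^5)$ tosses. The result is accepted if, according to the estimates, it is $\frac12(\theta_{s-1}+\theta_s)$-sound. Otherwise a new attempt is made.

An attempt is accepted with probability at least $1-2\eps_{s-1}-\eps_s/2\geq1-5\eps_s$. It is accepted without being $\theta_s$-sound with probability at most $\eps_s/2$. Hence $P_s$ errs with probability at most $\eps_s$. The largest expected number $c_s$ of tosses satisfies
\[
c_s\leq\frac{2c_{s-1}+O(s^5)}{1-5\eps_s},
\]
so $c_s=O(2^s)$. Apply $P_s$ to $[0,2^{2^s}]$ for the least $s$ with $2^{2^s}>\lambda$, and stop after $200c_s$ tosses.\qed

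\begin{Lemma}\label{base}
There are constants $c_1$ and $\delta_1>0$ such that for all $k\geq4$ and $n\geq k2^{c_1\sqrt{\log k}}$ there is a binary code of length $n$ for $k$ bits with locality $O(\log\log k)$ at error fraction $\delta_1$.
\end{Lemma}
{\bf Proof:} Put $\lambda=\lfloor\log k\rfloor$. For each \emph{level} $\ell=0,\dots,\lambda$, fix a map from Lemma~\ref{dictionary} with
\[
V_\ell=2^{\lambda-\ell},\qquad s_\ell=200\lambda V_\ell.
\]
A row of the corresponding table has $O(\lambda^2)$ entries, each written with two bits. The sender keeps sets $S_0,\dots,S_\lambda\subseteq[k]$ with $|S_\ell|\leq s_\ell$. Initially $S_0=[k]$ and the other sets are empty. There are $100\lambda$ rounds of equal length.

\emph{One round.} Let $f_\ell(i)=m_i$ for $i\in S_\ell$ and $f_\ell(i)=*$ otherwise, and let $T_\ell$ be a table for $f_\ell$. For $v\in[V_0]$, \emph{packet} $v$ consists of row $v\bmod V_\ell$ of $T_\ell$ for every $\ell$. It has at most $a^6$ bits, where $a=O(\sqrt\lambda)$. We encode the packet so that the adversary cannot attack one level separately. Take its bits as the coefficients of a $6$-linear form $F$ on $(\F_2^a)^6$, and list all $2^{6a}$ values of $F$. For unit vectors $\xi_1,\dots,\xi_6$ and arbitrary $z_1,\dots,z_6$ we have
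\begin{equation}\label{form}
F(\xi_1,\dots,\xi_6)=\sum_{\sigma\in\{0,1\}^6}F(z_1+\sigma_1\xi_1,\dots,z_6+\sigma_6\xi_6).
\end{equation}
With random $z_1,\dots,z_6$, each coefficient is thus a sum of $64$ values, each taken at a uniformly distributed place. The lists of all packets form a word $w$ of length $k2^{O(\sqrt\lambda)}$. It is sent by Lemma~\ref{detect} with parameter $\eta/128$. Let $\delta$ be the constant of that lemma, and call the round \emph{clean} if its error fraction is at most $\delta$.

A \emph{lookup} of $i$ at level $\ell$ chooses a random $j$ and a random packet containing the row $\Gamma_1(i,j)$ of $T_\ell$. It computes $T_\ell(\Gamma(i,j))$ by (\ref{form}), with $128$ calls of the reader of Lemma~\ref{detect}. It returns $\bot$ if one of the calls does. In a clean round, the answer lies outside $\{f_\ell(i),\bot\}$ with probability at most $2\eta$.

For a row of $T_\ell$, consider the average probability of $\bot$ over the bits of $w$ that belong to packets containing this row. Let $g$ be $128$ times this average, truncated at $1$. In a clean round $g$ has mean at most $\eta$, and the lookup returns $\bot$ with probability at most $\E_j\,g(\Gamma_1(i,j))$. Hence the set
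\[
E_\ell=\{i:\text{the lookup of $i$ at level $\ell$ returns $\bot$ with probability}>2\eta\}
\]
has fewer than $V_\ell$ elements. In particular, $E_\lambda=\emptyset$.

The sender knows these sets from the feedback. After a clean round, $E_\ell$ is added to $S_{\ell+1}$ for every $\ell<\lambda$. After other rounds nothing is changed. Thus $|S_{\ell+1}|\leq100\lambda V_\ell=s_{\ell+1}$ at all times.

\emph{Reading.} Suppose that the total error fraction is at most $\delta/100$. The reader chooses a random round. At most one percent of the rounds are not clean. The index $i$ enters a new set after at most $\lambda$ rounds. So with probability at least $0.98$ the round is clean and, with the sets used in this round,
\begin{equation}\label{stable}
i\in E_\ell\ \Longrightarrow\ i\in S_{\ell+1}\qquad(\ell<\lambda).
\end{equation}
Let coin $\ell$ show heads if a lookup of $i$ at level $\ell$ returns anything but $*$. If $i\in S_\ell$, then $p_\ell\geq1-2\eta$. This applies to $\ell=0$, so Lemma~\ref{search} finds an $\ell\leq\lambda$ with $p_\ell\geq1/4$ and $p_{\ell+1}\leq3/4$. Either $\ell=\lambda$ or $i\notin S_{\ell+1}$. In both cases $i\notin E_\ell$, by $E_\lambda=\emptyset$ and (\ref{stable}). A lookup at level $\ell$ therefore returns $f_\ell(i)$ with probability at least $1-4\eta$. Since $p_\ell\geq1/4$, we have $f_\ell(i)\neq*$, and one more lookup gives $m_i$. The reader makes $O(\log\lambda)$ probes and fails with probability at most $0.07$.

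This code has length $n_0=k2^{O(\sqrt\lambda)}$. For $n\geq n_0$ we run it $\lfloor n/n_0\rfloor$ times, and the reader chooses a random run. The runs fill at least half of the block. With $\delta_1=\delta/2000$, at most a tenth of them have error fraction above $\delta/100$.\qed

\begin{Lemma}\label{linear}
There are an integer $C_2$ and a constant $0<\delta_2\leq1/10$ such that for every $k\geq4$ there is a binary code of length $C_2k$ for $k$ bits with locality $O(\log\log k)$ in the presence of up to $\delta_2k$ errors.
\end{Lemma}
{\bf Proof:} Put $a_0=0$, $a_j=2^{(3/2)^j}$ for $j\geq1$, and $s_j=\lceil k2^{-a_j}\rceil$. Let $J$ be the first index with $s_J=1$. Then $(3/2)^J=O(\log\log k)$. There are $J$ stages, and each repairs what the previous one failed to deliver.

Stage $j$ starts from a set $S_{j-1}$ of at most $s_{j-1}$ indices, where $S_0=[k]$. Let $f_j$ equal $m$ on $S_{j-1}$ and $*$ elsewhere. Form its table by Lemma~\ref{dictionary} with $s=s_{j-1}$ and $V=s_j$. Since $k/s_j\leq2^{a_j}$, we have $P=O(a_js_{j-1}/s_j)$ and $\log P=O(a_j)$. Each row is sent separately by Lemma~\ref{base}. This requires
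\[
n_j=s_{j-1}2^{O(\sqrt{a_j})}\leq k2^{-a_{j-1}+O(\sqrt{a_j})}
\]
positions. For $j\geq2$ we have $\sqrt{a_j}=a_{j-1}^{3/4}$, and therefore $\sum_jn_j=O(k)$.

Let $u=\lceil k/J\rceil$, $b_j=\lceil n_j/u\rceil$ and $b=\sum_jb_j$. Then $b=O(J)$ and $k\leq bu=O(k)$. An attempt at stage $j$ takes $b_ju$ positions, of which each row gets $\lfloor b_ju/s_j\rfloor$. The attempt is successful if its error fraction is at most $\delta_2=\delta_1/200$. Otherwise it is repeated. With at most $\delta_2k$ errors, the failed attempts take fewer than $bu$ positions. So all stages are completed within the first $2bu$ positions.

In a successful attempt, at most a fraction $\eta$ of the rows have error fraction above $\delta_1$. Let $g$ be the indicator of these rows, and let $S_j$ be the exceptional set of Lemma~\ref{dictionary}(b). Then $|S_j|<s_j$, and in particular $S_J=\emptyset$. For $i\notin S_j$, we read the two bits of a random table entry of $i$, using majority votes with error probability $\eta$ each. This gives $f_j(i)$ with probability at least $1-5\eta$, using $O(\log a_j)=O((3/2)^j)$ probes.

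The starting points of the successful attempts are described by $2b$ bits. Encode them with constant rate and relative distance at least $1/4$, and send $u$ copies of the codeword after position $2bu$. Pad the block to length $C_2k$. The reader decodes a random copy, using $O(J)$ probes, and succeeds with probability at least $0.99$.

It then estimates $f_J(i),f_{J-1}(i),\dots$ and returns the first value different from $*$. This is correct if the estimates are. Indeed, $i\notin S_J$, and $f_j(i)=*$ implies $i\notin S_{j-1}$, so every stage that is reached is readable for $i$. Moreover, $f_1(i)=m_i$. At stage $j$ we use a majority vote with error probability $2^{j-J}/100$. The total error probability is at most $0.03$, and the number of probes is
\[
O\Big(\sum_{j\leq J}(J-j+1)(3/2)^j\Big)=O(\log\log k).
\]
\qed

It remains to combine this code with Algorithm $L$. The reader does not know when Algorithm $L$ stops, and the adversary can imitate its end. But this needs concentrated errors, which have short descriptions and therefore leave the sender extra time.

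\begin{Theorem}\label{main}
For every $q\geq2$ there is a $\tau_0(q)>0$ with the following property. Let $1\leq r\leq q-1$, $0<\tau<\tau_0(q)$ and $R<1-H(\tau)$. For all large $n$ there is a systematic feedback code of length $n$ and rate at least $R$ with locality $O(\log\log n)$ at error fraction $\tau$. The implied constant depends on $q$, $r$, $\tau$ and $R$.
\end{Theorem}
{\bf Proof:} Put $C=1+2C_2\lceil\log q\rceil$ and $\delta=\delta_2/C$. Choose $\tau_0$ so that $\delta H'(\tau)\geq21$ for all $\tau<\tau_0$ and all $r$. Run Algorithm $L$ with small $\eps$ and $K=C/\eps$, and group the units into $1/\eps$ \emph{frames} of $C$ units. After position $k$, choose the shifts so that at most half of the symbols sent in each unit are $0$. When the algorithm stops, fill the current frame with ones. The remaining frames are called \emph{final}. In each of them the sender transmits a unit of zeros, followed by the remainder, encoded afresh by Lemma~\ref{linear}.

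Let $\sigma_f$ be the error fraction of frame $f$. Call the frame \emph{noisy} if $\sigma_f>\delta$, that is, if it has more than $\delta_2u$ errors. Let $\nu$ be the number of noisy frames. The tangent $\Lambda(x)=H(\tau)+H'(\tau)(x-\tau)$ satisfies $\Lambda\geq H$, and hence also $\Lambda(x)\geq H'(\tau)x$. So $\Lambda(\sigma_f)-H(\sigma_f)\geq20$ for every noisy frame. By concavity,
\[
\sum_{a\leq A}H(\tau_a)\leq C\sum_fH(\sigma_f)\leq C\Big(\sum_f\Lambda(\sigma_f)-20\nu\Big)\leq KH(\tau)-20C\nu.
\]
Now (\ref{left}) shows that there are at least $20\nu+2$ final frames.

Consider a frame that starts after position $k$ and is not noisy. Its first unit is received with at least $0.9u$ zeros if the frame is final, and with at most $0.6u$ zeros otherwise. The reader samples the first unit of every frame that starts after position $k$. With a bounded number of probes, it classifies all those that are not noisy correctly with probability $0.99$. It then chooses at random one of the frames classified as final. With probability at least $0.95$, this frame is final and not noisy.

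The reader now follows Lemma~\ref{queue}. It needs a bounded number of bits of the remainder. It obtains them from the chosen frame by Lemma~\ref{linear} and majority votes, with total error probability at most $0.01$.\qed

\section{Lower bounds for the locality}\label{lower}

In this section $q$, $r$, $\tau>0$ and $R>0$ are fixed. We consider codes with $k\geq Rn$ and locality $Q\geq1$, which need not be systematic, and we use only messages in $\{0,1\}^k$. The reader for $i$ is a random decision tree of depth at most $Q$, and we may assume that it returns a bit. Let $\mu_i(t)$ be the probability that position $t$ occurs somewhere in this tree. Then $\sum_t\mu_i(t)\leq W$, where $W=q^Q$. For a nonadaptive reader we may take $W=Q$.

The argument of \cite{KT} destroys the frequently probed positions of each index separately. With feedback this fails, because the sender reacts differently to each attack. We attack many indices at once, at a scale where the numbers $\mu_i(t)$ have a gap. The sampling step follows \cite{KT,GL}; an estimator of the same kind is used in \cite{GGS}.

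\begin{Lemma}\label{gap}
Let $\rho_0>\rho_1>\dots>\rho_{40W}>0$. There are $j<40W$ and a set $I$ of at least $k/2$ indices such that the following holds for $i\in I$, with $X_i=\{t:\mu_i(t)>\rho_j\}$.
\begin{enumerate}
\item[(a)] We have $|X_i|\leq W/\rho_j$. If every tree containing a position with $\rho_{j+1}<\mu_i(t)\leq\rho_j$ is replaced by the constant $0$, the reader is still correct with probability at least $0.6$.
\item[(b)] Let $U$ contain each position independently with probability $\alpha$. There is a guess $\hat m_i\in\{0,1\}$, depending only on $U$ and on the symbols of $y$ in $U\cup X_i$, such that $\Pr_U[\hat m_i\neq m_i]\leq100Q\rho_{j+1}\alpha^{-Q}$ for every $m$ and every admissible $y$.
\end{enumerate}
\end{Lemma}
{\bf Proof:} For some $j$, the sum of the $\mu_i(t)$ that lie in $(\rho_{j+1},\rho_j]$ is at most $1/40$ on average over $i$. It is at most $1/20$ for half of the indices. This gives (a), since $2/3-1/20>0.6$.

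For a tree $T$ of the modified reader, let $o_T$ be its answer on $y$, and let $L_T$ be the set of positions outside $X_i$ that it probes on $y$. The number
\[
Z=\E_T\big[o_T\,\alpha^{-|L_T|}\,\mathbf 1\{L_T\subseteq U\}\big]
\]
can be computed from the symbols in $U\cup X_i$. Its mean over $U$ is the probability of the answer $1$. The terms of two trees are independent if $L_T\cap L_{T'}=\emptyset$, and have covariance at most $\alpha^{-Q}$ otherwise. For independent $T$ and $T'$, these sets meet with probability at most $Q\rho_{j+1}$. So $Z$ has variance at most $Q\rho_{j+1}\alpha^{-Q}$. Guess $1$ if $Z>1/2$, and apply Chebyshev's inequality.\qed

\begin{Theorem}\label{symmetric}
On the symmetric channel, feedback codes of fixed positive rate at a fixed positive error fraction have locality
\[
Q\geq(1-o(1))\log_q\log\log n.
\]
If the reader is nonadaptive, then $Q=\Omega(\log\log n/\log\log\log n)$.
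\end{Theorem}
{\bf Proof:} We may assume $W\leq\log\log n$. Apply Lemma~\ref{gap} with $\rho_0=1/\log n$ and $\rho_{j+1}=\rho_j^{3Q}$. Suppose that $\rho_{40W}\geq n^{-1/2}$.

Choose $S\subseteq I$ of size $\lfloor\tau n\rho_j/W\rfloor$, and let $m$ be uniformly random on $S$ and zero elsewhere. The channel outputs $0$ on $\bigcup_{i\in S}X_i$ and makes no other errors. This is admissible. Take $\alpha=\rho_j^2$. The guesses for $i\in S$ now depend only on $U$ and the symbols in $U$. Each is wrong with probability at most $100Q\rho_j^Q=o(1)$. Fano's inequality gives $(1-o(1))|S|\leq\alpha n\log q$. This is impossible, because $\alpha n/|S|=O(W\rho_j)=o(1)$.

Hence $\rho_{40W}<n^{-1/2}$, that is, $(3Q)^{40W}\log\log n>\frac12\log n$. Substituting $W=q^Q$ and $W=Q$ gives the two bounds.\qed

\medskip
For $r<q-1$ the channel cannot force a fixed output. Nevertheless, the condition of Theorem~\ref{bounded} is necessary.

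\begin{Theorem}\label{necessary}
If $q<2r+2$, then the locality of feedback codes of fixed positive rate at a fixed positive error fraction tends to infinity with $n$.
\end{Theorem}
{\bf Proof:} We use the following fact. For every integer $h\geq1$ and every $\beta>0$ there is a $c>0$ such that, among any $k'$ sets $X_i$ of size at most $h$, there is a family $S$ of at least $ck'$ sets that are pairwise disjoint outside a set $Y$ with $|Y|\leq\beta|S|$.

To see this, take an integer $B\geq2$ with $B\geq h^2(h+1)/\beta$. The degree of a position is the number of sets containing it. Each set has no degree in at least one of the ranges $(B^a,B^{a+1}]$, $0\leq a\leq h$. So one range is avoided by at least $k'/(h+1)$ sets. Let $Y$ consist of the positions of degree above $B^{a+1}$; then $|Y|\leq hk'/B^{a+1}$. Outside $Y$, each of the sets avoiding the range meets fewer than $hB^a$ others. A greedy choice gives $|S|\geq k'/((h+1)hB^a)$, as required.

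Now suppose that $Q$ is fixed and $n$ is arbitrarily large. We define thresholds that do not depend on $n$, starting with $\rho_0=1$. Given $\rho_j$, put
\[
h=\lfloor W/\rho_j\rfloor,\qquad\eps=\tfrac14(r+1)^{-h},\qquad\beta=\eps/(16\ln q).
\]
For $k'=\lfloor\min(k/2,\tau n/h)\rfloor$ and large $n$, the fact gives $|S|\geq c'n$ with a constant $c'>0$. Put $\alpha=\beta c'/3$, and choose $\rho_{j+1}<\rho_j$ with $100Q\rho_{j+1}\alpha^{-Q}\leq\eps/6$. Apply Lemma~\ref{gap}, and then apply the fact to $k'$ of the sets $X_i$, $i\in I$.

Let $m$ be uniformly random. Let the errors be independent and uniform in $\{0,\dots,r\}$ on the sets $X_i\setminus Y$, $i\in S$, and zero elsewhere. This is admissible. By Markov's inequality we can fix $U$ with $|U|\leq\beta|S|$ for which the expected number of wrong guesses in $S$ is at most $\eps|S|/2$. So with probability at least $1/2$, fewer than $\eps|S|$ guesses are wrong.

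On the other hand, fix a word $\omega$ on $U\cup Y$. Substituting $\omega$ for the symbols there turns $\hat m_i$ into a function $\phi_i$ of the outputs on $X_i\setminus Y$. Consider the game in which, for these positions in order, a sender chooses an input and the channel chooses an error. Since $q<2r+2$, any two inputs have a common output. Hence the sender cannot have both a strategy that forces $\phi_i=0$ and a strategy that forces $\phi_i=1$. The game is finite, so for some bit $b_i$ the channel has a strategy that forces $\phi_i\neq b_i$.

Let $A_i$ be the event that $m_i=b_i$ and that all random errors on $X_i\setminus Y$ are those prescribed by this strategy. Given $m$ and the past, each error is the prescribed one with probability exactly $1/(r+1)$. The sets $X_i\setminus Y$ are disjoint, so the events $A_i$ are independent, and each has probability at least $2\eps$. By Chernoff's bound, fewer than $\eps|S|$ of them occur with probability at most $\mathrm e^{-\eps|S|/4}$. There are at most $q^{2\beta|S|}=\mathrm e^{\eps|S|/8}$ words $\omega$. For the word actually received, $A_i$ implies a wrong guess. So at least $\eps|S|$ guesses are wrong with probability tending to $1$, a contradiction.\qed

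\medskip
Finally, we show what an improvement of Theorem~\ref{main} would imply.

\begin{Proposition}\label{reduction}
Suppose that a feedback code for the symmetric channel, of fixed positive rate and error fraction and of large length $n$, has locality $Q$ with $W=q^Q\leq\sqrt{\log n}$. Then there is a $q$-ary code {\bf without feedback}, of length at most $2n$, for $n^{\Omega(1/W)}$ bits, in which each bit is recovered by $Q$ probes with probability at least $0.55$ in the presence of up to $n/(160W)$ errors.
\end{Proposition}
{\bf Proof:} Put $G=n^{1/(80W)}$ and apply Lemma~\ref{gap} with $\rho_j=G^{-j}/\log n$. Take $S$ and the channel from the proof of Theorem~\ref{symmetric}, and let $y(m)$ be the received word. The modified reader for $i\in S$ need not probe $X_i$. It probes $t$ with probability at most $\nu_i(t)$, where $\nu_i(t)=\mu_i(t)$ if $\mu_i(t)\leq\rho_{j+1}$, and $\nu_i(t)=0$ otherwise. Let $\bar\nu(t)$ be the average of $\nu_i(t)$ over $S$.

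Assign the elements of $S$ independently and uniformly to $k'=\lfloor\sqrt G\rfloor$ groups. We have
\[
\frac{|S|}{k'}\cdot\frac Wn\geq\frac\tau2\sqrt G\,\rho_{j+1},
\]
and $\sqrt G/\log n\to\infty$. By Chernoff's bound, there is an assignment in which every group has at least $|S|/(2k')$ elements and, for every $t$, the sum of $\nu_i(t)$ over each group is at most $2\frac{|S|}{k'}(\bar\nu(t)+W/n)$.

To encode $k'$ bits, make $m$ constant on each group and write $\lfloor n\bar\nu(t)/W\rfloor+1$ copies of each $y_t(m)$. The length is at most $2n$. To read a bit, run the reader for a random member of its group and probe random copies. On the uncorrupted word, each copy is probed with probability at most $8W/n$. So $n/(160W)$ errors lower the success probability by at most $1/20$.\qed

\medskip
Thus locality $o(\log\log n)$ would give ordinary codes for $k$ bits with length $\exp((\log k)^{1+o(1)})$ and locality $o(\log\log k)$ at error fraction $(\log k)^{-o(1)}$. We know of no published construction with these parameters. For comparison, the recent codes with bounded locality in \cite{PSM} have length $\exp\exp(O((\log\log k)^2))$.

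\section{Conclusions}

For small error fractions, feedback codes can be systematic, approach the Hamming bound and have locality $O(\log\log n)$, all at once. On wraparound channels, bounded locality at a positive rate and error fraction is possible exactly when Shannon's zero-error capacity \cite{S56} is positive.

In the language of the R\'enyi--Ulam game, Theorem~\ref{main} says the following. If the fraction of lies is small, the questioner can play with nearly the least possible number of questions in such a way that a third person, who never sees the questions, learns any digit of the secret with probability $2/3$ from $O(\log\log n)$ of the answers.

Three problems remain open. First, $\tau_0(q)$ depends on the constants in Proposition~\ref{pcpp} and is very small. We do not know whether the whole curve of Berlekamp and Zigangirov is attained with small locality. Second, for the symmetric channel our bounds leave a gap between $\log\log\log n$ and $\log\log n$. Third, Lemmas~\ref{compress} and \ref{dictionary} use random constructions, and we have bounded only the number of probes. An explicit version with a fast reader would be of interest.

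\begin{thebibliography}{99}
\bibitem{A71} R. Ahlswede, A constructive proof of the coding theorem for discrete memoryless channels in case of complete feedback, Sixth Prague Conference on Information Theory, 1971.
\bibitem{ADL} R. Ahlswede, C. Deppe, V. Lebedev, Non-binary error correcting codes with noiseless feedback, localized errors, or both, Proc. IEEE ISIT, 2006.
\bibitem{ACY} G. Arnon, A. Chiesa, E. Yogev, Hardness of approximation for stochastic problems via interactive oracle proofs, Proc. CCC, 2022.
\bibitem{BGHSV} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, SIAM J. Comput. 36 (2006).
\bibitem{B68} E. R. Berlekamp, Block coding for the binary symmetric channel with noiseless, delayless feedback, in: Error Correcting Codes, Wiley, 1968.
\bibitem{BMRV} H. Buhrman, P. B. Miltersen, J. Radhakrishnan, S. Venkatesh, Are bitvectors optimal?, SIAM J. Comput. 31 (2002).
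\bibitem{CLZ} K. Cheng, X. Li, Y. Zheng, Locally decodable codes with randomized encoding, arXiv:2001.03692.
\bibitem{CY} G. Cohen, T. Yankovitz, Asymptotically-good RLCCs with $(\log n)^{2+o(1)}$ queries, Proc. CCC, 2024.
\bibitem{DL} C. Deppe, V. Lebedev, Algorithms for $q$-ary error-correcting codes with limited magnitude and feedback, arXiv:2010.14257.
\bibitem{DJKLR} A. Deshpande, R. Jain, T. Kavitha, S. V. Lokam, J. Radhakrishnan, Lower bounds for adaptive locally decodable codes, Random Structures Algorithms 27 (2005).
\bibitem{DR} I. Dinur, O. Reingold, Assignment testers: towards a combinatorial proof of the PCP theorem, SIAM J. Comput. 36 (2006).
\bibitem{FRPU} U. Feige, P. Raghavan, D. Peleg, E. Upfal, Computing with noisy information, SIAM J. Comput. 23 (1994).
\bibitem{GGS} G. Goldberg, T. Gur, S. Saraogi, Lower bounds for adaptive relaxed locally decodable codes via the capped Horvitz--Thompson estimator, arXiv:2611.04678.
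\bibitem{GL} T. Gur, O. Lachish, On the power of relaxed local decoding algorithms, SIAM J. Comput. 50 (2021).
\bibitem{JMZBJ} P. Joshi, D. McMorrow, Y. Zhang, A. J. Budkuley, S. Jaggi, Efficient and rate-optimal list-decoding in the presence of minimal feedback, arXiv:2511.04088.
\bibitem{KK} R. M. Karp, R. Kleinberg, Noisy binary search and its applications, Proc. SODA, 2007.
\bibitem{KT} J. Katz, L. Trevisan, On the efficiency of local decoding procedures for error-correcting codes, Proc. STOC, 2000.
\bibitem{KMRS} S. Kopparty, O. Meir, N. Ron-Zewi, S. Saraf, High-rate locally correctable and locally testable codes with sub-polynomial query complexity, J. ACM 64 (2017).
\bibitem{KM} V. M. Kumar, G. Mon, Relaxed local correctability from local testing, Proc. STOC, 2024.
\bibitem{MCW} A. Mazumdar, V. Chandar, G. W. Wornell, Local recovery in data compression for general sources, Proc. IEEE ISIT, 2015.
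\bibitem{Merkle} R. C. Merkle, A digital signature based on a conventional encryption function, Proc. CRYPTO, 1987.
\bibitem{OPS} R. Ostrovsky, O. Pandey, A. Sahai, Private locally decodable codes, Proc. ICALP, 2007.
\bibitem{PSM} Quasipolynomial-size private simultaneous messages, improved PIR and LDC, arXiv:2612.15483.
\bibitem{S56} C. E. Shannon, The zero error capacity of a noisy channel, IRE Trans. Inform. Theory 2 (1956).
\bibitem{W63} E. J. Weldon, Asymptotic error coding bounds for the binary symmetric channel with feedback, Ph.D. thesis, 1963.
\bibitem{Z76} K. Sh. Zigangirov, On the number of correctable errors for transmission over a binary symmetrical channel with feedback, Problems Inform. Transmission 12 (1976).
\end{thebibliography}
\end{document}
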